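# How Hard Is It to Stop? One Level of the Counting Hierarchy per Time Step

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must choose one of several candidates whose utilities are revealed over time, and it pays for every delay. Reches, Kalech and Stern (2011) gave an NP-hardness theorem for the problem of timing this choice optimally. We determine the exact complexity of the problem at every fixed horizon, for independent candidates given by explicit trees and for additive waiting costs. With $h\ge2$ time steps, it is complete for level $h-1$ of the counting hierarchy, and so is the question of whether to wait at the first step. Hardness holds for binary trees of depth two, three fixed utility values and unit cost per step. When the horizon is part of the input, we identify the smallest trees that cause hardness. One event per candidate gives a polynomial problem, while two binary events give a PSPACE-complete one, even with two utility values. All results concern exact optimization with probabilities written in binary.

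## Introduction

An agent that postpones a choice can learn more about its alternatives, but delay is seldom free. Consider an investor who will fund one of several unrelated projects. Each project faces one or two tests on known dates, and every month without an investment costs the same amount. The investor cannot influence the tests. Each month she can only invest in the most promising project or wait.

Reches, Kalech and Stern (2011) call this the timed decision making (TDM) problem, and their main theorem states that it is NP-hard. This bound leaves open how hard the problem really is. It also says nothing about a fixed short horizon, although their experiments use horizons of at most five steps.

This paper answers both questions for independent candidates and additive costs. It (1) proves that TDM with a fixed horizon $h\ge2$ is complete for level $h-1$ of the counting hierarchy, that is, for PP with two steps, for $\mathrm{PP}^{\mathrm{PP}}$ with three, and so on; (2) proves the same for the first stop-or-wait decision; (3) shows that binary trees of depth two, utilities in $\{0,3,5\}$ and unit waiting cost suffice for these lower bounds; and (4) gives a sharp boundary for unrestricted horizons, where one test per project is polynomial and two pass-or-fail tests are PSPACE-complete.

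The obstacle to such lower bounds is that the agent has very little power. It cannot assign a value to any variable, and one time step only takes an average and compares it with the gain from stopping. We show that this operation can nevertheless simulate a full counting quantifier.

## Related Work

Kalech and Pfeffer (2010) gave optimal and heuristic algorithms for decisions with dynamically arriving information. Reches, Kalech and Stern (2011) added the NP-hardness theorem and a polynomial pessimistic algorithm. Kalech and Reches (2015) study both pessimistic and optimistic algorithms. We know of no published lower bound for TDM stronger than NP-hardness.

PSPACE and counting classes are familiar from games against nature (Papadimitriou 1985) and probabilistic planning (Littman, Goldsmith, and Mundhenk 1998). In those models, actions steer the state. In TDM the events unfold regardless of the agent, and the candidates interact only through a maximum.

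Another line of work approximates optimal stopping. Chen and Goldberg (2018) give an additive approximation scheme for bounded rewards, and AmaniHamedani et al. (2026) give multiplicative schemes for a Bayesian model. Our reductions have exponentially small gaps and are consistent with such schemes.

Finally, our proofs borrow several ideas. Agrawal, Sethuraman, and Zhang (2020) test an equality by adding a product of probabilities to its reciprocal, in their NP-hardness proof for optimal ordering. Elser, Schmidt, and Yedidia (2018) simulate AND/OR circuits with rectifiers by carrying each bit together with its complement. Lemma 1 uses this device for threshold gates of exponential fan-in, at one layer per gate. Packing equations into the digits of a subset sum goes back to Karp (1972). Recovering negation on inputs of fixed weight, as in the proof of Theorem 2, is in the spirit of slice functions (Berkowitz 1982).

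## Model Description

We use the model of Reches, Kalech and Stern and make its encoding explicit. All numbers are rationals written in binary. We write $[N]=\{1,\dots,N\}$ and $x^+=\max(x,0)$.

**Definition 1 (variables).** Time runs over $0,\dots,h$. An instance lists independent random variables with finitely many outcomes. Each variable $X$ has a time stamp $\Gamma(X)\in[h]$. A *global assignment* $\sigma^t$ gives the outcomes of all variables with time stamp at most $t$.

**Definition 2 (candidate tree).** Each candidate is given by a tree. An internal node branches on a variable, time stamps increase along each path, and a leaf holds a utility. Different trees use disjoint sets of variables. The expected utility of candidate $i$ given $\sigma^t$ is $\mathcal{EU}_i(\sigma^t)$.

**Definition 3 (cost and gain).** The input lists numbers $c_0,\dots,c_h$ and a charge for each outcome of each variable. The cost $\mathcal{CST}(\sigma^t)$ is $c_t$ plus the charges of the outcomes in $\sigma^t$. *Unit cost* means $\mathcal{CST}(\sigma^t)=t$. The gain from stopping is
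$$g(\sigma^t)=\max_i\mathcal{EU}_i(\sigma^t)-\mathcal{CST}(\sigma^t).$$

A policy maps global assignments to *stop* or *wait*, and must stop by time $h$. The optimal expected gain $V$ and the value of waiting $Q$ satisfy $V(\sigma^h)=g(\sigma^h)$ and, for $t<h$,
$$Q(\sigma^t)=\mathbb E[V(\sigma^{t+1})\mid\sigma^t],\qquad V(\sigma^t)=\max\{g(\sigma^t),Q(\sigma^t)\}.\tag{1}$$

**Definition 4 (decision problems).** TDM asks whether $V(\sigma^0)\ge K$ for a given rational $K$. WAIT asks whether $Q(\sigma^0)>g(\sigma^0)$. Their restrictions to horizon $h$ are $\mathrm{TDM}_h$ and $\mathrm{WAIT}_h$.

Scaling the utilities and costs makes $K$ an integer, as in the original formulation.

The counting hierarchy is defined by $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{k+1}\mathrm P=\mathrm{PP}^{\mathrm C_k\mathrm P}$. Thus
$$\mathrm{NP}\subseteq\mathrm{PP}=\mathrm C_1\mathrm P\subseteq\mathrm C_2\mathrm P\subseteq\dots\subseteq\mathrm{PSPACE}.$$
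Completeness always refers to polynomial-time many-one reductions.

**Theorem 1.** *For every fixed $h\ge2$, $\mathrm{TDM}_h$ and $\mathrm{WAIT}_h$ are $\mathrm C_{h-1}\mathrm P$-complete. Hardness holds with unit cost, binary trees of depth at most two, and utilities in $\{0,3,5\}$.*

**Theorem 2.** *When the horizon is part of the input, TDM and WAIT are PSPACE-complete. Hardness holds with unit cost when every candidate depends on at most two binary events, and is worth 5 if all its events succeed and 0 otherwise. Each tree then has at most three leaves.*

We first prove the upper bounds. Let $\Delta$ be the product of all denominators in the input. The conditional expected gain of a deterministic policy is a sum of terms, each a utility or cost times probabilities of distinct variables. Hence all values of $g$, $Q$ and $V$ are multiples of $1/\Delta$ and have polynomial length.

**Proposition 1.** *TDM and WAIT are in PSPACE. For fixed $h\ge1$, $\mathrm{TDM}_h$ and $\mathrm{WAIT}_h$ are in $\mathrm C_{h-1}\mathrm P$.*

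**Proof:** Depth-first evaluation of (1) takes polynomial space.

For fixed $h$, we show by downward induction on $t$ that the tests $Q(\sigma^t)>K$ and $Q(\sigma^t)\ge K$ are in $\mathrm C_{h-1-t}\mathrm P$. Since $g$ is computable in polynomial time, the case $t=0$ proves the claim.

Given $\sigma^{h-1}$, the final utilities $U_i$ are independent, so $\Pr[\max_iU_i\le u]=\prod_i\Pr[U_i\le u]$. The expected cost is found by linearity. Thus $Q(\sigma^{h-1})$ is computable in polynomial time.

Let $t<h-1$. For an extension $\sigma^{h-1}$ of $\sigma^t$, let $Y(\sigma^{h-1})=g(\sigma^s)$, where $s\in\{t+1,\dots,h-1\}$ is the first time with $Q(\sigma^s)\le g(\sigma^s)$. If there is no such time, let $Y(\sigma^{h-1})=Q(\sigma^{h-1})$. Then
$$\Delta^2\,(Q(\sigma^t)-K)=\sum_{\sigma^{h-1}}\Delta^2\Pr[\sigma^{h-1}\mid\sigma^t]\,\bigl(Y(\sigma^{h-1})-K\bigr).$$
Each summand is an integer. By induction it is computable in polynomial time with an oracle $O\in\mathrm C_{h-2-t}\mathrm P$. The sum is therefore a difference of two $\#\mathrm P^O$ functions. Testing whether such a difference is positive, or nonnegative, is in $\mathrm{PP}^O$ (Fenner, Fortnow, and Kurtz 1994). ∎

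**Proposition 2.** *If every tree has at most one internal node, TDM and WAIT are solvable in polynomial time, with the horizon part of the input.*

**Proof:** At time $t$, let $u$ be the best utility revealed so far and $b_t$ the best expected utility among the unrevealed candidates. Empty maxima are $-\infty$. The number $b_t$ does not depend on the history. Neither does the expected cost $d_{t+1}$ of the next step, nor the distribution of the best utility $Y_{t+1}$ revealed in that step. This distribution is computable by the product formula above.

By induction, $V(\sigma^t)+\mathcal{CST}(\sigma^t)=W_t(u)$, where $W_h(u)=u$ and
$$W_t(u)=\max\bigl\{u,\ b_t,\ \mathbb E\,W_{t+1}(\max(u,Y_{t+1}))-d_{t+1}\bigr\}.$$
There are polynomially many reachable pairs $(t,u)$, and their values have polynomial length. ∎

Unless P = NP, therefore, neither the depth in Theorem 1 nor the number of leaves in Theorem 2 can be lowered. The reduction of Reches, Kalech and Stern does use one variable per tree, but there the formula enters through a gain that is stipulated on global assignments. Our reductions do not rely on it, and they encode everything in the trees.

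## From Counting to Stopping

We reduce from the following problem.

**Definition 5 (threshold formula).** A $k$-level threshold formula $\Phi$ consists of a number $N=2^n\ge2$, thresholds $\theta_1,\dots,\theta_k\in[N]$, and a Boolean circuit computing $f_k:[N]^k\to\{0,1\}$. For $t<k$ put
$$f_t(y_1,\dots,y_t)=\mathbf 1\Bigl[\sum_{y\in[N]}f_{t+1}(y_1,\dots,y_t,y)\ge\theta_{t+1}\Bigr].$$
The formula is *true* if $f_0=1$.

A language is in $\mathrm C_k\mathrm P$ exactly when it is defined by $k$ nested majority quantifiers, over strings of polynomial length, applied to a polynomial-time predicate (Wagner 1986; Torán 1991). Truth of $k$-level formulas is therefore $\mathrm C_k\mathrm P$-hard. With $N=2$ and unrestricted $k$, the problem contains quantified Boolean formulas and is PSPACE-hard (Stockmeyer and Meyer 1973).

We pass through an intermediate object whose recursion resembles (1).

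**Definition 6 (cascade).** A $k$-stage cascade has independent fair bits $z=(z_1,\dots,z_m)$ divided into $k$ consecutive blocks, positive integer weights $a=(a_1,\dots,a_m)$, an integer target $b$, and thresholds $\tau_0,\dots,\tau_{k-1}\in[0,1]$. Put
$$R_k=\mathbf 1[a\cdot z=b],\qquad R_t=\bigl(\mathbb E[R_{t+1}\mid\text{blocks }1,\dots,t]-\tau_t\bigr)^+\quad(1\le t<k).$$
Its *margin* is $R_0=\mathbb ER_1-\tau_0$. We write $\Lambda=\sum_ia_i$.

### A counting quantifier in one stage

A threshold function is a difference of two positive parts, but a cascade cannot subtract one positive part from another. We get around this with a family of positive parts whose sum is constant. Call each of the four maps $\mu:\{0,1\}\to\{0,1\}$ a *mode*.

**Lemma 1.** *Let $N=2^n\ge2$ and $\kappa=N(N+1)/2$. For each $\theta\in[N]$ and each mode $\mu$, there are points $y_{u,v}\in[N]$ and modes $\mu_{u,v}$, indexed by $u\in[4N^2]$ and $v\in[2N]$, such that every $f:[N]\to\{0,1\}$ satisfies*
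$$\sum_u\Bigl(\sum_v\mu_{u,v}(f(y_{u,v}))-N\Bigr)^+=\kappa+\mu\Bigl(\mathbf 1\Bigl[\sum_yf(y)\ge\theta\Bigr]\Bigr).$$
*The pair $(y_{u,v},\mu_{u,v})$ is computable from $(\theta,\mu,u,v)$ in time polynomial in $n$.*

**Proof:** Let $S=\sum_yf(y)$. Then
$$\sum_{l=0}^N(S-l)^++\sum_{l=0}^N(l-S)^++\sum_{y,y'\in[N]}(f(y)-f(y'))^+=\kappa,$$
because the three sums equal $S(S+1)/2$, $(N-S)(N-S+1)/2$ and $S(N-S)$.

If $\mu(1)=1$, replace the term $(S-\theta)^+$ by $(S-(\theta-1))^+$. This adds $\mathbf 1[S\ge\theta]$. If $\mu(0)=1$, replace $((\theta-1)-S)^+$ by $(\theta-S)^+$. This adds $\mathbf 1[S<\theta]$. The total is now the required right-hand side. Pad the $N^2+2N+2$ terms with zero terms until there are $4N^2$.

Each term has the form $(\text{a sum of }2N\text{ bits}-N)^+$:

- For $(S-l)^+$, take the $N$ values $f(y)$, then $N-l$ ones and $l$ zeros.
- For $(l-S)^+$, take the $N$ values $1-f(y)$, then $l$ ones and $N-l$ zeros.
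- For $(f(y)-f(y'))^+$, take $f(y)$ and $1-f(y')$, then $N-1$ ones and $N-1$ zeros.
- For a zero term, take $2N$ zeros.

Every listed bit is a mode applied to a value of $f$. Bit $v$ of term $u$ is located by arithmetic on $O(n)$-bit integers. ∎

**Lemma 2.** *From a $k$-level threshold formula $\Phi$ one can compute, in time polynomial in its size, a $k$-stage cascade and a rational $\gamma\in(0,1)$ such that $R_0\ge\gamma$ if $\Phi$ is true and $R_0\le-\gamma$ otherwise. Moreover $\tau_0>0$, $1\le b\le\Lambda$, and $(m-1)\max_ia_i<\Lambda$.*

**Proof:** *Blocks.* Block $t<k$ encodes a pair $(v_t,u_t)$. Block $k$ encodes $v_k$ and a string $w$ specified below. Here $v_1\in[N]$, $v_t\in[2N]$ for $t\ge2$, and $u_t\in[4N^2]$. These ranges have sizes that are powers of two, so all indices are uniform.

Put $y_1=v_1$ and let $\mu_1$ be the identity. Let $(y_{t+1},\mu_{t+1})$ be the pair that Lemma 1 assigns to $(\theta_{t+1},\mu_t,u_t,v_{t+1})$. The bit
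$$\Psi=\mu_k(f_k(y_1,\dots,y_k))$$
is computable in polynomial time from the indices. Construct a NAND circuit of polynomial size for it.

*Weights.* For each gate with inputs $x,x'$, introduce an output bit $o$, a slack bit $s$ and the equation
$$x+x'+2o+s=3.$$
For given $x,x'$ it has exactly one Boolean solution, and in that solution $o=\mathrm{NAND}(x,x')$. Add the equation that the circuit's output is 1. For every bit $x$ used so far, including the inputs, add a new bit $x^*$ and the equation $x+x^*=1$.

Let $w$ consist of all bits other than the inputs, and let $m$ count all bits. For fixed indices, the system has one solution $w$ if $\Psi=1$ and none otherwise. In every solution, exactly $m/2$ bits of $z$ are ones.

Both sides of every equation lie in $\{0,\dots,5\}$. Multiplying the $j$th equation by $6^j$ and summing thus gives an equivalent equation $\ell\cdot z=b'$, with $\ell_i\ge1$ and $0\le b'\le\sum_i\ell_i$. Set
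$$H=m\sum_i\ell_i,\qquad a_i=H+\ell_i,\qquad b=Hm/2+b'.$$
Both $\ell\cdot z$ and $b'$ lie in $[0,H)$, so $a\cdot z=b$ is again equivalent to the system. Also $1\le b\le\Lambda$ and $(m-1)\max_ia_i<mH<\Lambda$.

*Thresholds.* Put $\alpha_k=2^{-|w|}$ and $\kappa_k=0$. For $1\le t<k$ put
$$\alpha_t=\frac{\alpha_{t+1}}{8N^3},\qquad\kappa_t=\kappa,\qquad\tau_t=\alpha_{t+1}\bigl(\kappa_{t+1}+\tfrac12\bigr).$$
We claim that the average of $R_t$ over $u_t$ (over $w$, if $t=k$) equals
$$\alpha_t\bigl(\kappa_t+\mu_t(f_t(y_1,\dots,y_t))\bigr).$$
For $t=k$ this is the solution count above. If it holds for $t+1$, then averaging also over $v_{t+1}$ and subtracting $\tau_t$ gives
$$R_t=\frac{\alpha_{t+1}}{2N}\Bigl(\sum_{v_{t+1}}\mu_{t+1}(f_{t+1}(y_1,\dots,y_{t+1}))-N\Bigr)^+.$$
Average over the $4N^2$ values of $u_t$ and apply Lemma 1 to $f=f_{t+1}(y_1,\dots,y_t,\cdot)$. This proves the claim for $t$.

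Finally put $\tau_0=\alpha_1(\kappa_1+(\theta_1-\frac12)/N)$. Then
$$R_0=\frac{\alpha_1}{N}\Bigl(\sum_yf_1(y)-\theta_1+\tfrac12\Bigr),$$
so we may take $\gamma=\alpha_1/(2N)$. All thresholds lie in $(0,1]$, since $\alpha_t(\kappa_t+1)\le1$ for every $t$. ∎

### Testing the target with products

Independent candidates produce products of probabilities, so we express the test $a\cdot z=b$ through products. Take a cascade from Lemma 2 and a rational $0<\varepsilon\le1/100$. Define
$$\eta=\frac{\varepsilon}{\Lambda^2},\qquad r_i=1-\eta a_i,\qquad\rho=1-\eta b,\qquad\lambda=\frac{3}{2(2+\eta^2)},$$
$$p(z)=\prod_ir_i^{z_i},\qquad P=\prod_ir_i,\qquad B(z)=\frac{p(z)}{\rho}.$$
For numbers $x_j\in[0,1]$ with sum $x$, we have $1-x\le\prod_j(1-x_j)\le1-x+x^2/2$. Hence every nonnegative integer vector $z$ with $a\cdot z\le\Lambda$ satisfies
$$1-\eta\,a\cdot z\ \le\ p(z)\ \le\ 1-\eta\,a\cdot z+\eta\varepsilon/2.\tag{2}$$
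The numbers $r_i$, $\rho$ and $P$ all lie in $[0.99,1)$.

**Lemma 3.** *For $z\in\{0,1\}^m$ let $\varphi(z)=\eta^{-2}\bigl(2+\eta^2-B(z)-1/B(z)\bigr)$. Then $\varphi(z)\le1$ and $\bigl|\varphi(z)^+-\mathbf 1[a\cdot z=b]\bigr|\le\varepsilon$.*

**Proof:** We have $B+1/B-2=(p-\rho)^2/(p\rho)$. By (2),
$$\varphi(z)=1-\frac{(b-a\cdot z+\xi)^2}{p(z)\rho}$$
for some $\xi\in[0,\varepsilon/2]$, and $0.98\le p(z)\rho\le1$. If $a\cdot z=b$, then $1-\varepsilon\le\varphi(z)\le1$. Otherwise $|b-a\cdot z|\ge1$, so $\varphi(z)\le1-(1-\varepsilon/2)^2\le\varepsilon$. ∎

### Thresholds from unit cost

A cascade has a different threshold at each stage, whereas our waiting cost is always 1. We adjust the effective cost of a step by offering a chance to find a perfect candidate.

**Definition 7 (lottery).** Let $q\in[1/8,1)$, and write $q=2^{-j}q^*$ with $j\in\{0,1,2\}$ and $q^*\in[1/2,1)$. A *lottery at time $t$ with failure probability $q$* consists of $j+1$ candidates. Each depends on one binary variable with time stamp $t$ and is worth 0 or 5. One is worth 0 with probability $q^*$, and each of the others with probability $1/2$. The lottery is *won* if some member is worth 5.

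A lottery is won with probability $1-q$. Before time $t$, its members have expected utility at most $5/2$. If $q<1/2$, one of them has expected utility exactly $5/2$.

**Lemma 4.** *Given rationals $0<s_k\le1/2$ and $\tau_0,\dots,\tau_{k-1}\in[0,1]$, define for $t=k-1,\dots,0$*
$$q_{t+1}=\frac{3}{5-2s_{t+1}\tau_t},\qquad s_t=q_{t+1}s_{t+1}.$$
*These numbers are computable in polynomial time, and $3/5\le q_t\le3/4$.*

*Consider an instance with unit cost, horizon greater than $k$ and utilities at most 5, which has a lottery with failure probability $q_t$ at each time $t\in[k]$. Call its other variables with time stamp at most $k$ signals. For $t\le k$, call $\sigma^t$ quiet if no lottery has yet been won. Suppose that $\max_i\mathcal{EU}_i=5/2$ at every quiet assignment. Then the values $A_t=(Q(\sigma^t)-g(\sigma^t))/s_t$ at quiet assignments, viewed as functions of the signals, satisfy*
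$$A_t=\mathbb E[A_{t+1}^+\mid\text{signals up to time }t]-\tau_t\qquad(0\le t<k).$$

**Proof:** By downward induction $0<s_t\le1/2$, which gives the bounds on $q_t$. The recurrence $1/s_t=(5/s_{t+1}-2\tau_t)/3$ is affine in the reciprocals, so all numbers have polynomial length.

Suppose the agent waits at a quiet $\sigma^t$. The next lottery is independent of the signals. If it is won, stopping at once is optimal and gives $5-(t+1)$. Otherwise the optimal gain is $5/2-(t+1)+s_{t+1}A_{t+1}^+$. Subtracting $g(\sigma^t)=5/2-t$, and conditioning on the signals up to time $t$, we get
$$s_tA_t=\tfrac32-\tfrac52q_{t+1}+q_{t+1}s_{t+1}\,\mathbb EA_{t+1}^+ .$$
By the choice of $q_{t+1}$, we have $\frac32-\frac52q_{t+1}=-q_{t+1}s_{t+1}\tau_t$. Dividing by $s_t$ finishes the proof. ∎

## Analysis

### Fixed horizons

**Proof of Theorem 1:** Membership is Proposition 1. For hardness, let $k=h-1$, apply Lemma 2 to a $k$-level formula $\Phi$, and put $\varepsilon=\gamma/100$. We build the following unit-cost instance.

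- For each bit $z_i$ there is a candidate whose root is that fair bit, with the number of its block as time stamp. Each of the two children branches on its own binary variable with time stamp $h$. If $z_i=0$, the utility is 0 with probability $r_i$ and 5 otherwise. If $z_i=1$, it is 0 with probability $r_i^2$ and 3 otherwise.
- One balancing candidate is revealed at time $h$. Its utility is 0 with probability $2/(3\rho^2)$ and 3 otherwise.
- There is a lottery at time $h$ with failure probability $q_h=\lambda\rho/(2P)\in(1/4,1/2)$.
- At times $1,\dots,k$ there are the lotteries of Lemma 4, for the thresholds of the cascade and $s_k=\lambda\eta^2$.

The construction takes polynomial time and obeys the stated restrictions. Before time $h$, the candidates in the first two items have expected utility at most 1. The last lottery has a member with expected utility $5/2$. Hence Lemma 4 applies, with the bits $z_i$ as signals.

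Fix a quiet assignment at time $k$. Let $M$ be the largest utility at time $h$, and write $B=B(z)$. By independence,
$$\Pr[M=0]=q_h\,\frac{2}{3\rho^2}\,P\,p(z)=\frac{\lambda B}{3},\qquad\Pr[M\le3]=q_h\,\frac{P}{p(z)}=\frac{\lambda}{2B}.$$
Since $5-M=3\cdot\mathbf 1[M=0]+2\cdot\mathbf 1[M\le3]$, it follows that
$$Q(\sigma^k)-g(\sigma^k)=\mathbb EM-1-\tfrac52=\tfrac32-\lambda(B+1/B)=s_k\varphi(z).$$
Thus $A_k=\varphi$, and Lemma 3 gives $|A_k^+-R_k|\le\varepsilon$.

Averaging, subtracting a constant and taking a positive part do not increase a uniform error. By Lemma 4, therefore, $|A_t^+-R_t|\le\varepsilon$ for $1\le t\le k$, and $|A_0-R_0|\le\varepsilon$. Consequently $A_0\ge\gamma/2$ if $\Phi$ is true, and $A_0<0$ otherwise.

This is a reduction to $\mathrm{WAIT}_h$. Since $V(\sigma^0)=5/2+s_0A_0^+$, the choice $K=5/2+s_0\gamma/2$ makes it a reduction to $\mathrm{TDM}_h$ as well. ∎

In particular, $\mathrm{TDM}_{h+1}$ does not reduce to $\mathrm{TDM}_h$ unless the counting hierarchy collapses. Since the polynomial hierarchy is contained in $\mathrm P^{\mathrm{PP}}$ (Toda 1991), already $\mathrm{TDM}_2$ lies outside the polynomial hierarchy unless that hierarchy collapses.

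The theorem also bears on the pessimistic algorithm of Reches, Kalech and Stern. That algorithm computes $sp_t=\mathbb E\,g(\sigma^t)$ in polynomial time and recommends stopping if $sp_0>\max_{t\ge1}sp_t$. Its advice to wait is always right, but its advice to stop may be wrong.

**Corollary 1.** *For fixed $h\ge2$, it is $\mathrm C_{h-1}\mathrm P$-complete to decide whether the pessimistic algorithm recommends stopping at time 0 although waiting is strictly better.*

**Proof:** Membership follows from Proposition 1. For hardness, it suffices to show that the algorithm recommends stopping on every instance built above.

We have $sp_0=5/2$. Since $\tau_0>0$, we have $q_1>3/5$, so $sp_1=4-\frac52q_1<5/2$. Now let $t\ge2$. If the first lottery is won, stopping at time $t$ gains at most 3. Otherwise its expected gain is at most $V(\sigma^1)=3/2+s_1A_1^+\le2$, because $\varphi\le1$ implies $A_1\le1$. Hence $sp_t\le3-q_1<5/2$. ∎

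### The smallest hard trees

The trees above have four leaves, and each root chooses between two different gambles. A candidate that must simply pass two tests cannot do this. We therefore represent a bit by two independent candidates, of which exactly one should pass its first test. The probabilities are chosen so that a shortage of passes makes the agent stop, while a surplus is too rare to matter.

**Proof of Theorem 2:** Membership is Proposition 1. For hardness, apply Lemma 2 to a threshold formula $\Phi$ with any number of levels, and put $\varepsilon=\gamma/(100m)$.

Split the blocks into single bits, inserting the threshold 0 between bits of the same block. The margin is unchanged, since $R_t\ge0$ for $t\ge1$. Then raise every threshold below $\varepsilon$ to $\varepsilon$, which changes the margin by at most $m\varepsilon$. From now on $R_t$ and $\tau_t\in[\varepsilon,1]$ refer to this $m$-stage cascade. Its margin is at least $0.99\gamma$ if $\Phi$ is true, and at most $-0.99\gamma$ otherwise.

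*Construction.* Define
$$J_t=\frac{3\cdot4^{m-t}}{\eta^2},\qquad\delta=\frac{\varepsilon}{J_0},\qquad e_i=(m+1-i)^+,\qquad\omega(\nu)=\sum_{i>\nu}e_i,$$
$$\beta_t=\prod_{i=t+1}^m2\delta^{e_i}(1-\delta^{e_i}).$$
Since $\delta\le1/2$, we have $\delta^{\omega(t)}\le\beta_t\le1$. The instance has unit cost, horizon $m+2$ and the following candidates.

- For each $i\in[m]$ there are two candidates, each worth 5 if both of its events succeed and 0 otherwise. Their first events occur at time $i$ and succeed independently, each with probability $\delta^{e_i}$. Let $x_i$ and $x_i'$ indicate these successes.
- The second event of the candidate with indicator $x_i$ occurs at time $m+1$ and fails with probability $r_i$. For the candidate with indicator $x_i'$, it occurs at time $m+2$ and fails with probability $r_i^2$.
- There are lotteries at times $m+1$ and $m+2$, with failure probabilities $\lambda/\rho\in(1/2,1)$ and $\rho^2/(5P^2)\in(1/8,1/4)$ respectively.
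- At times $1,\dots,m$ there are the lotteries of Lemma 4, for $k=m$, $s_m=\lambda\eta^2$ and the thresholds $\beta_t\tau_t$.

All exponents are polynomially bounded, so the construction takes polynomial time. Before its second event, a two-event candidate has expected utility at most $0.1$. The last lottery has a member with expected utility $5/2$. Hence Lemma 4 applies, with signals $x_i,x_i'$, and gives
$$A_t=\mathbb E[A_{t+1}^+\mid\text{signals up to time }t]-\beta_t\tau_t.\tag{3}$$

*The last two steps.* Fix a quiet assignment at time $m$, and put $B=B(x)$ and $G=p(x+x')/P$. Let $D_1$ and $D_2$ be the probabilities that no candidate is newly revealed to be worth 5 at time $m+1$ and at time $m+2$, respectively. Then
$$D_1=\frac{\lambda}{\rho}\,p(x)=\lambda B,\qquad D_2=\frac{\rho^2}{5P^2}\,p(x')^2=\frac{G^2}{5B^2},\qquad D_2<\frac14 .$$
Suppose no candidate is known to be worth 5 at time $m+1$. Apart from costs already paid, stopping gives $5/2$, while waiting gives $4-5D_2>5/2$. Therefore
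$$Q(\sigma^m)-g(\sigma^m)=5(1-D_1)+D_1(4-5D_2)-1-\tfrac52=\tfrac32-\lambda(B+G^2/B),$$
that is,
$$A_m=\eta^{-2}\bigl(2+\eta^2-B-G^2/B\bigr).\tag{4}$$

*Shortage and surplus.* Let $\nu_t=\sum_{i\le t}(x_i+x_i')$. We prove by downward induction on $t$:

(i) If $\nu_t<t$, then $A_t^+=0$.

(ii) If $\nu_t\ge t$, then $A_t^+\le J_t\,\delta^{\omega(\nu_t)}$.

For $t=m$, (ii) follows from (4), since $A_m\le3/\eta^2$ and $\omega(\nu_m)=0$. If $\nu_m<m$, the bound on the weights in Lemma 2 gives $a\cdot(x+x')\le\Lambda-1$. Applying (2) to $x+x'$ and to the all-ones vector gives $p(x+x')-P\ge\eta/2$. So $G\ge1+\eta/2$, and
$$B+G^2/B\ge2G\ge2+\eta^2.$$
By (4), this proves (i).

Now let $t<m$. The pair $(x_{t+1},x'_{t+1})$ has four outcomes, and one with $j$ successes has probability at most $\delta^{je_{t+1}}$. By induction, its contribution to the expectation in (3) is zero if $\nu_t+j<t+1$. Otherwise the contribution is at most
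$$J_{t+1}\,\delta^{\,je_{t+1}+\omega(\nu_t+j)}.\tag{5}$$

If $\nu_t\ge t$, then $\omega(\nu_t)-\omega(\nu_t+j)$ is a sum of $j$ numbers $e_i$ with $i>t$, each at most $e_{t+1}$. So the exponent in (5) is at least $\omega(\nu_t)$. Summing over the four outcomes proves (ii).

If $\nu_t<t$, only the case $\nu_t=t-1$, $j=2$ can contribute. Its exponent is
$$2e_{t+1}+\omega(t+1)=e_{t+1}+\omega(t)\ge1+\omega(t).$$
The expectation in (3) is then at most $J_0\delta\beta_t=\varepsilon\beta_t\le\tau_t\beta_t$. This proves (i).

*Valid histories.* Call the signals up to time $t$ *valid* if $x_i+x_i'=1$ for all $i\le t$. Identify them with the cascade bits $z_i=x_i$. At time $m$, validity gives $G=1$ and hence $A_m=\varphi(x)$. Since $\beta_m=1$, Lemma 3 gives $|A_m^+/\beta_m-R_m|\le\varepsilon$.

Consider (3) at a valid history with $t<m$. The outcome with no success contributes zero, by (i). For the outcome with two successes, the exponent in (5) is
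$$2e_{t+1}+\omega(t+2)=\omega(t)+e_{t+1}-e_{t+2}=\omega(t)+1,$$
so it contributes at most $\varepsilon\beta_t$. The other two outcomes are the valid extensions, and each has probability $\beta_t/(2\beta_{t+1})$. Thus
$$\frac{A_t}{\beta_t}=\frac12\sum_{\text{valid extensions}}\frac{A_{t+1}^+}{\beta_{t+1}}-\tau_t+\xi,\qquad0\le\xi\le\varepsilon.$$
This is the recursion of the cascade, with an error of at most $\varepsilon$ per stage. The empty history is valid, so
$$|A_0/\beta_0-R_0|\le(m+1)\varepsilon\le0.02\gamma.$$

Hence $A_0\ge\beta_0\gamma/2$ if $\Phi$ is true, and $A_0<0$ otherwise. This proves hardness of WAIT. Taking $K=5/2+s_0\beta_0\gamma/2$ proves hardness of TDM. ∎

## Summary and Future Work

We replaced the NP-hardness bound for timed decision making by an exact classification, for independent candidates and additive costs. One time step is polynomial, and each further step adds exactly one level of the counting hierarchy. For unrestricted horizons, one event per candidate is polynomial, while two pass-or-fail events already give PSPACE-completeness.

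Two questions remain. Theorem 2 spends one time step per bit, so it does not classify three-leaf trees at a fixed horizon. Both reductions also use probabilities with polynomially many bits, and they leave open the complexity for trees of bounded size whose numbers are written in unary.
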